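\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\TTS}{\pi_{\mathrm{TTS}}}
\newcommand{\Bavg}[2]{\overline{B}_{#1}(#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof That Truncated Thompson Sampling\\ Achieves Open-Ended Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that keeps improving in an open-ended environment must keep acquiring useful information. Xu, Zhu, and Van Roy made this idea precise and proved that truncated Thompson sampling achieves open-ended learning in an infinite-dimensional linear bandit. Their proof applies a sharp regret theorem from another paper on epochs of doubling length. We give a self-contained proof of about a page that needs neither that theorem nor the epochs. It consists of one exponential moment, the Cauchy--Schwarz inequality, and a telescoping sum of squared estimation errors. It also gives an explicit bound for every horizon and every deterministic truncation schedule.
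\end{abstract}

\section{Introduction}
\label{sec:introduction}

Research on open-endedness asks how an agent can go on gaining capabilities for as long as it interacts with its environment. \citet{Xu2026} turn this into a mathematical question by assigning to each level of expected reward its \emph{bit-equivalent}, the least information about the environment that an action must carry to earn that much. Their main theorem says that in one environment, the \emph{insatiable linear bandit}, truncated Thompson sampling (TTS) makes the average bit-equivalent grow linearly in time. That environment is therefore open-ended in their sense.

Their proof, the only one we know of, rests on the regret theorem of \citet{Zhu2026}. That theorem is proved with chi-squared concentration and a generalized elliptical potential lemma, which in turn uses the convexity of matrix trace functions. Because the theorem concerns a fixed dimension, it is applied epoch by epoch, and the gains from completed epochs are weighed against possible losses in the last one.

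In this paper, we show that a much cruder regret bound is enough. With $d$ coordinates in play, the available reward is of order $d$ per round, so it suffices to keep the regret per round below a small multiple of $d$. Tracking only the mean squared error of the posterior mean shows that the average regret over $T$ rounds is at most $\sqrt{\sigma^2d+d^3/T}$, where $\sigma^2$ is the noise variance. For fixed $d$, this bound does not even tend to zero. For $d\approx\alpha T$, however, it is about $\sqrt{\alpha}\,d$, which is what we need.

\paragraph{Contributions.}
The definitions, the environment, the agent, and the growth rates below are due to \citet{Xu2026}. This paper adds the following.
\begin{enumerate}
\item We prove their main theorem, for the same agent and every noise level, without invoking their lemmas or any regret theorem (Theorem~\ref{thm:tts} and Appendix~\ref{app:main}).
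\item We obtain a finite-horizon bound for all deterministic schedules. It covers their doubling schedule and extends to non-Gaussian priors and noise (Remarks~\ref{rem:doubling} and~\ref{rem:general}).
\end{enumerate}

\section{Problem Formulation}
\label{sec:formulation}

We recall the framework of \citet{Xu2026}. Logarithms are natural, $\I$ denotes mutual information in nats, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$.

A bandit has an action set $\actions$ and a random parameter $\theta$. In round $t=0,1,\ldots$, an agent $\pi$ sees the history $H_t=(A_0,R_1,\ldots,A_{t-1},R_t)$ and picks $A_t\in\actions$, possibly using independent randomness. It then observes a reward $R_{t+1}$ whose mean given $\theta$ and $A_t$ is $\overline r_\theta(A_t)$.

\begin{definition}[Bit-equivalent]
For $\rho\in\R$, let
\[
B_\rho=\inf\left\{\I(\theta;A):\E[\overline r_\theta(A)]\ge\rho\right\},
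\]
where $A$ ranges over random actions jointly distributed with $\theta$.
\end{definition}

\begin{definition}[Average bit-equivalent]
For an agent $\pi$ and a horizon $T\ge1$, let
\[
\Bavg{T}{\pi}=\frac1T\sum_{t=0}^{T-1}B_{\E_\pi[R_{t+1}]}.
\]
\end{definition}

\begin{definition}[Open-endedness]
An agent $\pi$ \emph{achieves open-ended learning} if $\Bavg{T}{\pi}=\Omega(T)$, that is, if $\liminf_{T\to\infty}\Bavg{T}{\pi}/T>0$. An environment that admits such an agent is \emph{open-ended}.
\end{definition}

\section{Open-Ended Learning in the Insatiable Linear Bandit}
\label{sec:results}

In the insatiable linear bandit, $\actions$ consists of the sequences in $\{0,1\}^{\mathbb N}$ with finitely many ones. The coordinates $\theta_1,\theta_2,\ldots$ are i.i.d.\ $\mathcal N(-1,1)$, and
\[
R_{t+1}=\ip{\theta}{A_t}+W_{t+1}.
\]
The noise variables are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $\theta$ and of the agent's randomness. Agents must satisfy $\E\|A_t\|^2<\infty$ in every round. A coordinate that is switched on exactly when it is positive contributes expected reward
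\[
\eta:=\E[\theta_1^+]=\phi(1)-\Phi(-1)=0.0833\ldots,
\]
where $\phi$ is the density and $\Phi$ the distribution function of $\mathcal N(0,1)$.

\begin{theorem}[\citealp{Xu2026}]
\label{thm:open}
For every $\sigma>0$, the insatiable linear bandit is an open-ended environment.
\end{theorem}

This is immediate from Theorem~\ref{thm:tts} below, which names the agent. Appendix~\ref{app:proofs} contains all proofs.

\subsection{A linear truncation schedule achieves open-ended learning}

A \emph{schedule} is a sequence $(m_t)_{t\ge0}$ of positive integers. In round $t$, the agent $\TTS$ samples $(\hat\theta_{t,1},\ldots,\hat\theta_{t,m_t})$ from the posterior of $(\theta_1,\ldots,\theta_{m_t})$ given $H_t$. It plays the best action for this sample among those supported on the first $m_t$ coordinates, namely
\[
A_{t,i}=\mathbf 1\{i\le m_t\text{ and }\hat\theta_{t,i}>0\}.
\]
The main theorem of \citet{Xu2026}, titled ``TTS success'' there, asserts that some schedule gives $\Bavg{T}{\TTS}=\Omega(T)$. We prove it in the following explicit form.

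\begin{theorem}[TTS success, explicit form]
\label{thm:tts}
Fix $\sigma>0$ and a deterministic schedule. For every $T\ge1$, with $d=\max_{t<T}m_t$,
\begin{equation}
\label{eq:main}
\Bavg{T}{\TTS}\ge\frac{2\eta}{T}\sum_{t=0}^{T-1}m_t-2\sqrt{\sigma^2d+\frac{d^3}{T}}.
\end{equation}
If $m_t=\lceil\alpha(t+1)\rceil$ with $0<\alpha<\eta^2/4$, for example $\alpha=1/1000$, then
\[
\liminf_{T\to\infty}\frac{\Bavg{T}{\TTS}}{T}\ge\alpha\left(\eta-2\sqrt\alpha\right)>0,
\]
so TTS achieves open-ended learning.
\end{theorem}

\citet{Xu2026} also show that no agent beats the linear rate. That result plays no part in proving Theorems~\ref{thm:open} and~\ref{thm:tts}, but we include a condensed version of their argument for completeness.

\begin{theorem}[Matching upper bound]
\label{thm:upper}
Every agent $\pi$ in the insatiable linear bandit satisfies $\Bavg{T}{\pi}\le\left(1+T/(8\eta)\right)\log2$ for every $T\ge1$.
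\end{theorem}

\subsection{Estimation error pays for regret}

The proof of Theorem~\ref{thm:tts} rests on a simple accounting. A round can have large regret only if the agent predicts the mean reward of its own action poorly. If the mean squared prediction error exceeds $\sigma^2$, then observing the reward lowers the mean squared error in estimating $(\theta_1,\ldots,\theta_d)$ by at least $1/d$ times the excess. This estimation error starts at $d$ and stays nonnegative, so the excesses sum to at most $d^2$.

The estimation error is measured on all $d$ coordinates from the first round, including those not yet in use. A change of truncation level therefore needs no separate treatment. Table~\ref{tab:comparison} compares the ingredients of the two proofs.

\begin{table}[ht]
\caption{The earlier proof, including the regret theorem it cites, and the present one.}
\label{tab:comparison}
\centering
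\small
\begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{Xu2026} & This paper\\
\midrule
$B_\rho\ge2\rho$ & Gaussian divergence bound, passage to infinite dimension, Cauchy--Schwarz, optimization & One exponential moment\\[3pt]
Regret in a round & Confidence ellipsoids, chi-squared tails, union bound \citep{Zhu2026} & Cauchy--Schwarz\\[3pt]
Sum over rounds & Generalized elliptical potential lemma \citep{Zhu2026} & Expanding a square and telescoping\\[3pt]
Growing dimension & Doubling epochs, separate bound for an unfinished epoch & No further argument\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

The tools we use are familiar ones. We first say where they come from and then describe what the argument leaves open.

\subsection{Related work}

\paragraph{Open-endedness and the bit-equivalent.}
\citet{Hughes2024} describe open-endedness through novelty and learnability, while \citet{Xu2026} give the quantitative definition studied here. We keep the latter's plan of proving $B_\rho\ge2\rho$ and then showing that average reward grows linearly. Our proof of the first part is the change-of-measure inequality of \citet{Donsker1983}. \citet{Xu2026} already use this inequality, with the same Gaussian exponential moment, for a logistic variant of their bandit. We observe that it also settles the linear case.

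\paragraph{Regret of Thompson sampling.}
Replacing the true parameter by its posterior sample inside an expectation is the basic device of \citet{Russo2014}. The one-round bound \eqref{eq:regret} is also known. It descends from \citet{Russo2016} and \citet{Kalkanli2020}, and appears for changing action sets in the analysis of \citet{Hamidi2021}. We derive it in full below.

\paragraph{Potential arguments.}
\citet{Hamidi2021} show that posterior variance decreases by comparing the posterior mean with a linear estimator, and then use a log-determinant potential. We make the same kind of comparison, with the update of \citet{Widrow1960} as the estimator. Charging that update's prediction errors to a squared distance is the method of \citet{CesaBianchi1993}. Traces of powers of the posterior covariance appear, together with a log-determinant, in the potential lemma of \citet{Zhu2026}. Our observation is that the trace alone suffices for open-ended learning, because one can afford to give away $\sigma^2$ of squared prediction error in every round.

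\paragraph{Horizons proportional to the dimension.}
\citet{Singhvi2026} use the posterior covariance trace to compute exact limiting regret when $T$ is proportional to $d$. Their model offers a fixed number of fresh Gaussian arms in each round, so their results do not cover the action set considered here.

\subsection{Conclusion and limitations}

Open-ended learning by TTS follows from one exponential moment and a second-moment calculation. The argument has two limitations. First, its cumulative regret bound is linear in $T$ for fixed $d$, so it does not replace the theorem of \citet{Zhu2026} in the classical regime. Second, the constants in Theorems~\ref{thm:tts} and~\ref{thm:upper} are far apart, and we do not determine the best growth constant or the largest admissible slope $\alpha$.

\appendix

\section{Proofs for Section~\ref{sec:results}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:tts}}
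\label{app:main}

Lemma~\ref{lem:information} converts reward into bit-equivalent, and Lemma~\ref{lem:reward} bounds the reward of TTS from below.

\subsubsection{Reward requires information}

\begin{lemma}
\label{lem:information}
Every $\rho\in\R$ satisfies $B_\rho\ge2\rho$.
\end{lemma}

\begin{proof}
Let $A$ be a random action with $\E\ip{\theta}{A}\ge\rho$. We may assume $\I(\theta;A)<\infty$. Then the law of $(\theta,A)$ has a density $L$ with respect to the product $Q$ of its marginals, and $\I(\theta;A)=\E\log L$.

Since $\E e^{2\theta_i}=e^{-2+2}=1$, we have $\E e^{2\ip{\theta}{a}}=1$ for each fixed $a\in\actions$, and hence $\E_Q\,e^{2\ip{\theta}{A}}=1$. Using $x\le e^x-1$,
\[
2\rho-\I(\theta;A)
\le\E\left[2\ip{\theta}{A}-\log L\right]
\le\E\left[e^{2\ip{\theta}{A}}/L\right]-1
\le\E_Q\,e^{2\ip{\theta}{A}}-1=0.
\qedhere
\]
\end{proof}

\subsubsection{TTS earns linearly growing average reward}

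\begin{lemma}
\label{lem:reward}
For every deterministic schedule and every $T\ge1$, with $d=\max_{t<T}m_t$, TTS satisfies
\[
\frac1T\sum_{t=0}^{T-1}\left(\eta m_t-\E[R_{t+1}]\right)\le\sqrt{\sigma^2d+\frac{d^3}{T}}.
\]
\end{lemma}

\begin{proof}
The first $T$ rounds involve only the first $d$ coordinates, so we regard $\theta$ and $A_t$ as vectors in $\R^d$, with $\|A_t\|^2\le d$. We may let TTS draw a full posterior sample $\hat\theta_t\in\R^d$ and ignore its entries beyond $m_t$. Given $H_t$, the sample $\hat\theta_t$ has the same law as $\theta$, and the pair $(\hat\theta_t,A_t)$ is independent of $\theta$.

Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\theta$ given $H_t$. The posterior has a density by Bayes' rule, so $\Sigma_t$ is invertible. Define the estimation and prediction errors
\[
e_t=\E\|\theta-\mu_t\|^2,
\qquad
v_t=\E\left[\ip{\theta-\mu_t}{A_t}^2\right]=\E\left[A_t^\top\Sigma_tA_t\right].
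\]
The last equality holds by conditional independence, which also gives $\E[R_{t+1}]=\E\ip{\mu_t}{A_t}$.

\emph{Prediction error bounds regret.}
Unconditionally, $\hat\theta_t$ is distributed as the prior, so $\E\ip{\hat\theta_t}{A_t}=\sum_{i\le m_t}\E[\hat\theta_{t,i}^+]=\eta m_t$. Given $H_t$, the vector $\Sigma_t^{-1/2}(\hat\theta_t-\mu_t)$ has mean zero and identity covariance, so its mean squared norm is $d$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:regret}
\eta m_t-\E[R_{t+1}]
=\E\left\langle\Sigma_t^{-1/2}(\hat\theta_t-\mu_t),\,\Sigma_t^{1/2}A_t\right\rangle
\le\sqrt{d\,v_t}.
\end{equation}

\emph{Prediction errors telescope.}
Let $Y_t=R_{t+1}-\ip{\mu_t}{A_t}=\ip{\theta-\mu_t}{A_t}+W_{t+1}$. The noise is centered and independent of $(\theta,H_t,A_t)$, so
\[
\E\left[Y_t\ip{\theta-\mu_t}{A_t}\right]=v_t,
\qquad
\E[Y_t^2]=v_t+\sigma^2.
\]
Among functions of $H_{t+1}$, the posterior mean $\mu_{t+1}$ estimates $\theta$ with the least mean squared error. Comparing it with $\mu_t+Y_tA_t/d$ and using $\|A_t\|^2\le d$,
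\begin{equation}
\label{eq:progress}
e_{t+1}
\le\E\left\|\theta-\mu_t-\frac{Y_tA_t}{d}\right\|^2
\le e_t-\frac{2v_t}{d}+\frac{v_t+\sigma^2}{d}
=e_t-\frac{v_t-\sigma^2}{d}.
\end{equation}
Since $e_0=d$ and $e_T\ge0$, summing \eqref{eq:progress} gives $\sum_{t<T}v_t\le\sigma^2T+d^2$. By \eqref{eq:regret} and concavity of the square root,
\[
\frac1T\sum_{t=0}^{T-1}\left(\eta m_t-\E[R_{t+1}]\right)
\le\sqrt{\frac dT\sum_{t=0}^{T-1}v_t}
\le\sqrt{\sigma^2d+\frac{d^3}{T}}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tts}]
Lemma~\ref{lem:information} gives $\Bavg{T}{\TTS}\ge\frac2T\sum_{t<T}\E[R_{t+1}]$, and Lemma~\ref{lem:reward} then gives \eqref{eq:main}. For $m_t=\lceil\alpha(t+1)\rceil$, we have $\sum_{t<T}m_t\ge\alpha T^2/2$ and $d=\lceil\alpha T\rceil$. Therefore
\[
\frac{\Bavg{T}{\TTS}}{T}
\ge\eta\alpha-2\sqrt{\frac{\sigma^2d}{T^2}+\frac{d^3}{T^3}}
\;\longrightarrow\;\eta\alpha-2\alpha^{3/2}
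\qquad\text{as }T\to\infty,
\]
and the limit is positive when $0<\alpha<\eta^2/4$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:open} and~\ref{thm:tts}. We note two by-products.

\begin{remark}[The doubling schedule]
\label{rem:doubling}
\citet{Xu2026} take $m_t=\max\{1,\lfloor\alpha2^k\rfloor\}$ when $2^k\le t+1<2^{k+1}$. Here $m_t\ge\alpha(t+1)/2-1$ and $d\le\alpha T+1$, so \eqref{eq:main} gives
\[
\liminf_{T\to\infty}\Bavg{T}{\TTS}/T\ge\alpha\left(\eta/2-2\sqrt\alpha\right),
\]
which is positive for $0<\alpha<\eta^2/16$. They require $3C_\alpha\alpha<\eta/32$ for a constant $C_\alpha>5$, which forces $\alpha<\eta/480<\eta^2/16$. Every schedule their proof admits is therefore covered.
\end{remark}

\begin{remark}[Other priors and noise]
\label{rem:general}
Let the $\theta_i$ be i.i.d.\ with finite variance $s^2$, with $\eta=\E[\theta_1^+]>0$, and with $\E e^{\lambda\theta_1}\le1$ for some $\lambda>0$. Let the noise be i.i.d.\ and centered, with finite variance $\sigma^2\ge0$. The proof of Lemma~\ref{lem:information} now gives $B_\rho\ge\lambda\rho$. In the proof of Lemma~\ref{lem:reward}, we have $e_0=s^2d$. If $\Sigma_t$ is singular, \eqref{eq:regret} holds with a pseudoinverse, because $\hat\theta_t-\mu_t$ lies in the range of $\Sigma_t$ almost surely. For $m_t=\lceil\alpha(t+1)\rceil$, we obtain
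\[
\liminf_{T\to\infty}\Bavg{T}{\TTS}/T\ge\lambda\alpha\left(\eta/2-s\sqrt\alpha\right).
\]
Taking $\alpha$ small shows that all of these environments are open-ended.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

As in \citet{Xu2026}, we bound the reward through the movement of the posterior mean and then match that reward with an action of small entropy.

\begin{proof}
Let $M_t=\E[\theta+\mathbf 1\mid H_t]$, where $\mathbf 1$ is the all-ones sequence. This vector vanishes on coordinates that have not been played, and $M_0=0$. Since $A_t$ is binary,
\[
\E[R_{t+1}]=\E\left[\ip{M_t}{A_t}-\|A_t\|^2\right]\le\tfrac14\,\E\|M_t\|^2.
\]

Condition on $(H_t,A_t)$ and restrict attention to the finitely many coordinates used by $A_0,\ldots,A_t$. On these coordinates the posterior is Gaussian with covariance $\Sigma=(I+\sigma^{-2}\sum_{j<t}A_jA_j^\top)^{-1}\preceq I$. Gaussian conditioning gives
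\[
M_{t+1}-M_t=\frac{Z\,\Sigma A_t}{\sqrt{\sigma^2+A_t^\top\Sigma A_t}},
\]
where $Z$ is conditionally standard normal. This increment has conditional mean zero. Its conditional mean squared norm is at most $1$, because $\Sigma^2\preceq\Sigma$. By induction $\E\|M_t\|^2\le t$, and so $\E[R_{t+1}]\le t/4$.

Put $m=\lceil t/(4\eta)\rceil$. The action with coordinates $\mathbf 1\{i\le m\text{ and }\theta_i>0\}$ earns expected reward $\eta m\ge t/4$ and takes at most $2^m$ values. Hence
\[
B_{\E[R_{t+1}]}\le m\log2\le\left(1+\frac{t}{4\eta}\right)\log2.
\]
The mean of $t$ over $\{0,\ldots,T-1\}$ is less than $T/2$, which gives the stated bound.
\end{proof}

\end{document}
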